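\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Wishart Projections and Privacy:\\ A Short Proof by Rescaling the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hu, D\"ungler, Sch\"olkopf and Sanyal proved that multiplying a unit
vector by a Wishart matrix is differentially private, without additive noise,
when neighbouring inputs are well aligned. We give a proof that consists of one
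substitution. The output is a function of a single random vector, and rescaling
that vector makes the neighbouring input produce the same output. Neither the
density of the output nor the mismatch between supports has to be computed. We
obtain the same $\eps$ and a smaller $\delta$. A translation in place of the
rescaling proves their small-rank amplification theorem, again with a smaller
$\delta$. Finally, we show that their large-rank theorem is false with the
printed constant, and prove a corrected version.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} asks that no single record have much
effect on the distribution of an algorithm's output. It is usually achieved by
adding noise. Many learning algorithms are already randomised, however, and one
would like to count that randomness towards their privacy.

Low-Rank Adaptation (LoRA)~\cite{LoRA} is an example. When one of its factors is
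Gaussian and frozen, each update is a gradient multiplied by a Wishart
matrix~\cite{Flora}. Hu, D\"ungler, Sch\"olkopf and Sanyal~\cite{HDSS} isolated
this operation as a privacy mechanism.

\begin{defn}[Projection mechanism~\cite{HDSS}]\label{def:mech}
Let $Z\in\R^{d\times r}$ have independent $\cN(0,1)$ entries, and put
$M=\frac1r ZZ^\top$. Given a query $f$ and a dataset $S$, the projection
mechanism of rank $r$ releases $Mf(S)$.
\end{defn}

The main theorem we consider is their guarantee for vector-valued
queries~\cite[Section~3.1]{HDSS}: the randomness of $M$ alone gives
$(\eps,\delta)$-DP with explicit parameters. Their proof, the only one we know,
works with the law of the output. It derives the density of $Mv$, measures the
mass that falls outside the support of $Mv'$, and then finds the laws of the
statistics in the likelihood ratio.

We work with the noise instead. On a fixed unit vector, a Wishart matrix acts
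like a matrix of rank one: $rMv=WW^\top v$ for a simple random vector $W$. For
rank-one matrices, a change of input is undone by a change of scale. Whenever
$\ip wv$ and $\ip w{v'}$ are positive,
\begin{equation}\label{eq:key}
ww^\top v=w'w'^{\top}v',
\qquad\text{where}\quad
w'=\frac{w}{\sqrt{A(w)}},\quad A(w)=\frac{\ip w{v'}}{\ip wv}.
\end{equation}
The theorem follows by substituting $w'$ for $w$ in one integral.

The same paper has two further main theorems, on noisy matrix-valued variants,
and we treat both. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We prove the vector theorem from~\eqref{eq:key}, and remove one term from
its $\delta$ (Theorem~\ref{thm:vec}).
\item We prove the small-rank theorem, in a slightly stronger form, by
translating the additive noise (Theorem~\ref{thm:small}).
\item We give a counterexample to the large-rank theorem as printed
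(Example~\ref{ex:large}), and prove it with a corrected sensitivity
(Theorem~\ref{thm:large}).
\end{enumerate}
No result of~\cite{HDSS} is used in our proofs.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:vec} treats vector queries and Section~\ref{sec:noisy} the noisy
variants. Section~\ref{sec:disc} discusses related work. The complete proof of
the main theorem is Appendix~\ref{app:vec}, and the matrix proofs are in
Appendix~\ref{app:mat}.

\section{Preliminaries}\label{sec:prelim}

For random variables $X,X'$ we write $X\preceq_{\eps,\delta}X'$ if
\[
\Pr(X\in E)\le e^\eps\Pr(X'\in E)+\delta\qquad\text{for every measurable }E.
\]

\begin{defn}[Differential privacy]
A mechanism $\cA$ is $(\eps,\delta)$-DP on a collection $\cD$ of datasets if
$\cA(S)\preceq_{\eps,\delta}\cA(S')$ whenever $S,S'\in\cD$ are neighbours, that
is, differ in one record.
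\end{defn}

Two rules are immediate from the definition. The relation survives applying the
same map to both sides (\emph{post-processing}). If it holds conditionally on a
random matrix, outside a set of matrices of probability $\gamma$, then it holds
unconditionally with $\delta+\gamma$ in place of $\delta$ (\emph{averaging}).

We write $\Phi$ for the standard normal distribution function. As
in~\cite{HDSS}, $t_\ell(\cdot)$ and $\kappa_\ell(\cdot)$ are the quantiles of
the Student and chi-square laws with $\ell$ degrees of freedom.

\section{Projection Mechanism: Privacy by Rescaling}\label{sec:vec}

\subsection{Setting and Main Theorem}

Let $f$ take values in the unit sphere of $\R^d$. Its \emph{minimum alignment}
on $\cD$ is the least value $\rho$ of $\ip{f(S)}{f(S')}$ over neighbours
$S,S'\in\cD$.

\begin{thm}[Privacy for vector queries]\label{thm:vec}
Let $1\le r\le d+1$ and $0<\delta'<1/3$, and put
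\[
t=t_r(1-\delta'),\qquad \kappa=\kappa_{d+r-1}(1-\delta'),\qquad
K=t\sqrt{\frac{1-\rho^2}{r}}.
\]
If $\rho>t/\sqrt{r+t^2}$, or equivalently $\rho>K$, then the projection
mechanism is $(\eps_\rho,3\delta')$-DP on $\cD$, where
\[
\eps_\rho=\frac{d-r+1}{2}\ln(\rho+K)+\frac{(1-\rho+K)\,\kappa}{2(\rho-K)}.
\]
\end{thm}

The theorem of~\cite{HDSS} has the same $\eps_\rho$ and the larger failure
probability
\begin{equation}\label{eq:old-delta}
\mathbb E_{X\sim\chi^2_r}\,
\Phi\Bigl(-\frac{\rho\sqrt X}{\sqrt{1-\rho^2}}\Bigr)+3\delta'.
\end{equation}
Our ranges for $\delta'$ and $r$ lose nothing. The claim is empty for
$\delta'\ge1/3$. The matrix $M$ has rank $r$ only if $r\le d$, and the proof
in~\cite{HDSS} assumes $r<d$. For $r>d+1$ the formula can fail, and
Appendix~\ref{app:range} gives the one that replaces it.

\subsection{Proof Sketch}

We have $rMv=WW^\top v$, where $W$ has a $\chi_r$ coordinate along $v$ and
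independent standard normal coordinates orthogonal to $v$. Its density is
proportional to $\ip wv^{r-1}e^{-\norm w^2/2}$. The rescaling~\eqref{eq:key}
multiplies the first factor by $A^{(r-1)/2}$, divides $\norm w^2$ by $A$, and
multiplies volume by $A^{-d/2}$. It therefore costs
\[
\frac{d-r+1}{2}\ln A+\frac{\norm w^2}{2}\Bigl(\frac1A-1\Bigr)
\]
in log-probability. This is at most $\eps_\rho$ when $|A-\rho|\le K$ and
$\norm w^2\le\kappa$. For a pair with $\ip v{v'}=\rho$, these conditions exclude
two Student tails and one chi-square tail, each of mass at most $\delta'$.

\subsection{Comparison with the Original Proof}

The argument in~\cite[Appendix~B]{HDSS} makes three separate computations with
the Wishart matrix, and joins them by a privacy-loss decomposition for measures
with different supports. In our proof they fare as follows.
\begin{enumerate}[label=(\roman*)]
\item \emph{The density of $Mv$} is not needed. We use only the density of $W$,
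a product of textbook one-dimensional densities.
\item \emph{The laws of the two statistics in the likelihood ratio} need no
lemma. They become a ratio of two linear forms in $W$ and the squared length of
$W$, from which the Student and chi-square laws are read off by definition.
\item \emph{The mass outside the neighbour's support} does not arise, since the
rescaling is defined on the whole good event. The decomposition disappears with
it, and so does the first term of~\eqref{eq:old-delta}.
\end{enumerate}
The good event itself is that of~\cite{HDSS}, and the cost of the rescaling is
their privacy loss written in the variable $w$. We add one short step that they
leave out, for pairs whose inner product is larger than $\rho$.

\section{The Noisy Projection Mechanism}\label{sec:noisy}

\noindent\textbf{Setup.} Let $1\le r<d$ and $\sigma>0$. Let
$\Xi\in\R^{d\times n}$ have independent $\cN(0,\sigma^2)$ entries and be
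independent of $M$. For $V\in\R^{d\times n}$, the two variants studied
in~\cite{HDSS} are
\[
\cA_1(V)=MV+\Xi,\qquad \cA_2(V)=M(V+\Xi).
\]

\subsection{Matrix Projection in the large $r$ regime}

Suppose that $V,V'$ have unit columns and differ only in column $j$. Let $U$ be
the span of the other columns, with $p=\dim U<r$. Write $v_j=a+b$ and
$v_j'=a'+b'$ with $a,a'\in U$ and $b,b'\in U^\perp$. Assume $\norm b=\norm{b'}$
and $\ip b{b'}\ge\rho_\perp\norm b^2$, where $0<\rho_\perp\le1$. Suppose that the
vector theorem applies with dimension $d-p$, rank $r-p$ and alignment
$\rho_\perp$, and call its parameters $(\eps_\perp,\delta_\perp)$.

For $\delta_\parallel,\delta_s\in(0,1)$, the guarantee stated
in~\cite[Section~4.1]{HDSS} is
\begin{equation}\label{eq:large}
\cA_1(V)\preceq_{\eps_\parallel+\eps_\perp,\;\delta_\parallel+\delta_\perp+\delta_s}\cA_1(V'),
\qquad
\eps_\parallel=\frac{\Lambda}{\sigma}\sqrt{2\ln(1.25/\delta_\parallel)},
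\end{equation}
with $\Lambda=\frac1r(\sqrt d+\sqrt p+\gamma_0)(\sqrt p+\gamma_0)\norm{v_j-v_j'}$
and $\gamma_0=\sqrt{2\ln(2/\delta_s)}$. This value of $\Lambda$ is too small.

\begin{example}\label{ex:large}
Take $n=j=2$, $v_1=e_1$, $v_2=(e_1+e_2)/\sqrt2$ and $v_2'=(-e_1+e_2)/\sqrt2$.
This pair is admissible in~\cite{HDSS}, with their $\rho_\parallel=-1$. It has
$p=1$ and $\rho_\perp=1$, so $\eps_\perp=0$. Fix $\sigma$ and the failure
probabilities, and let $d=2r\to\infty$. The printed $\Lambda$ tends to $0$.
Thus~\eqref{eq:large} would bound the total variation distance, in the limit, by
$\delta_\parallel+\delta_\perp+\delta_s$, which can be chosen arbitrarily small.
But the $(1,2)$ entries of the two outputs are
$(\pm M_{11}+M_{12})/\sqrt2+\Xi_{12}$, and these converge to the distinct laws
$\cN(\pm1/\sqrt2,\sigma^2)$.
\end{example}

The error is in the directional sensitivity bound of~\cite[Appendix~D.1]{HDSS}.
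It treats $ZQ$ as having independent Gaussian entries for an orthonormal frame
$Q$ that depends on $Z$. Their decomposition of $M$ is sound, and it gives the
following.

\begin{thm}[Privacy of $\cA_1$, corrected]\label{thm:large}
Put $\gamma=\sqrt{2\ln(3/\delta_s)}$ and
\[
\Lambda=\frac{\sqrt d+\sqrt r+\gamma}{r}
\Bigl[(\sqrt r+\gamma)\norm{a-a'}+(\sqrt p+\gamma)\norm{b-b'}\Bigr].
\]
Then~\eqref{eq:large} holds whenever $\eps_\parallel<1$. A chain of $k$ such
one-column changes, each with parameters at most $(\eps,\delta)$, has parameters
$(k\eps,\,ke^{(k-1)\eps}\delta)$.
\end{thm}

When $a=a'$, this $\Lambda$ is within an absolute constant factor of the printed
one. The condition $\eps_\parallel<1$ is the usual range of the Gaussian
calibration in~\eqref{eq:large}.

\subsection{Matrix Projection in the small $r$ regime}

\subsubsection{Main Theorem}

For $\eps,\mu>0$ put $\tau(\eps;\mu)=\Phi(\sqrt\mu/2-\eps/\sqrt\mu)$. Let
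$I_\alpha(x,y)$ be the distribution function of $\mathrm{Beta}(x,y)$ at
$\alpha$.

\begin{thm}[Privacy of $\cA_2$]\label{thm:small}
Let $\Delta=V-V'$ have rank $s\ge1$. For all $\eps>0$ and $\alpha\in(0,1)$ we
have $\cA_2(V)\preceq_{\eps,\delta}\cA_2(V')$, where
\[
\delta=\tau\Bigl(\eps;\frac{\alpha\norm\Delta_F^2}{\sigma^2}\Bigr)
+s\Bigl[1-I_\alpha\Bigl(\frac r2,\frac{d-r}2\Bigr)\Bigr].
\]
\end{thm}

This implies the theorem of~\cite[Section~4.2]{HDSS}, which has $\min(n,d)$ in
place of $s$ and adds a second Gaussian tail to $\tau$.

\subsubsection{Proof Sketch and Comparison}

Let $P$ be the orthogonal projector onto the range of $M$. Since $MP=M$,
\begin{equation}\label{eq:shift}
M(V+\Xi)=M\bigl(V'+(\Xi+P\Delta)\bigr).
\end{equation}
So changing the input amounts to translating the noise by $P\Delta$, and the
ordinary Gaussian mechanism applies. This line replaces the computation
in~\cite{HDSS} of a likelihood ratio between singular matrix Gaussians, with its
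pseudoinverses and Kronecker products. We keep their union bound for
$\norm{P\Delta}_F$.

\section{Discussion and Open Questions}\label{sec:disc}

\textbf{Related works.} The mechanisms, the form of all three guarantees and the
good events are due to Hu et al.~\cite{HDSS}. Proving privacy by mapping the
noise of one run to noise that gives the same output in the other is a standard
technique, known as \emph{randomness alignment}; see Zhang and
Kifer~\cite{LightDP} and Ding et al.~\cite{Ding}. What we contribute is the
choice of the maps~\eqref{eq:key} and~\eqref{eq:shift} for these mechanisms.

The representation of $Mv$ is classical. Our vector $W$ is the first column in
the Bartlett decomposition~\cite[Theorem~3.2.14]{Muirhead}. Equivalent
representations appear in Bodnar et al.~\cite{Bodnar} and inside the density
computation of~\cite{HDSS}. Wang and Tang~\cite{WangTang} study the privacy of
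the related rank-one estimator $\ip ugu$ from zeroth-order optimisation. For $u$
uniform in a ball, they find its output density using polar coordinates. Privacy
from the randomness of a Gaussian sketch was shown by Blocki et
al.~\cite{Blocki} and sharpened by Lev et al.~\cite{Lev}.

\medskip
\noindent\textbf{Discussion.} Theorems~\ref{thm:vec} and~\ref{thm:small} each
come from a single change of noise. Theorem~\ref{thm:large} still changes one
column at a time, and its $\delta$ grows exponentially along the chain. We do not
know whether a joint change of $Z$ and $\Xi$ can handle all columns at once with
a better bound.

\begin{thebibliography}{99}\small
\bibitem{Blocki} J.~Blocki, A.~Blum, A.~Datta and O.~Sheffet.
The Johnson--Lindenstrauss transform itself preserves differential privacy.
\emph{FOCS}, 2012.
\bibitem{Bodnar} T.~Bodnar, S.~Mazur, S.~Muhinyuza and N.~Parolya.
On the product of a singular Wishart matrix and a singular Gaussian vector in
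high dimension. arXiv:1611.03042, 2016.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random
matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces},
vol.~1, 2001.
\bibitem{Ding} Z.~Ding, Y.~Wang, D.~Zhang and D.~Kifer. Free gap information
from the differentially private sparse vector and noisy max mechanisms.
arXiv:1904.12773, 2019.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise
to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 2014.
\bibitem{Flora} Y.~Hao, Y.~Cao and L.~Mou. Flora: Low-rank adapters are secretly
gradient compressors. \emph{ICML}, 2024.
\bibitem{LoRA} E.~J.~Hu et al. LoRA: Low-rank adaptation of large language
models. \emph{ICLR}, 2022.
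\bibitem{HDSS} Y.~Hu, J.~D\"ungler, B.~Sch\"olkopf and A.~Sanyal. LoRA and
privacy: When random projections help (and when they don't).
arXiv:2601.21719, January 2026.
\bibitem{Lev} O.~Lev et al. The Gaussian mixing mechanism: R\'enyi differential
privacy via Gaussian sketches. arXiv:2505.24603, 2025.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 2007.
\bibitem{Muirhead} R.~J.~Muirhead. \emph{Aspects of Multivariate Statistical
Theory}. Wiley, 1982.
\bibitem{WangTang} J.~Wang and Y.~Tang. Differentially private distributed
optimization via the intrinsic randomness of zeroth-order estimators: Sampling
geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.
\bibitem{LightDP} D.~Zhang and D.~Kifer. LightDP: Towards automating
differential privacy proofs. \emph{POPL}, 2017.
\end{thebibliography}

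\appendix

\section{Privacy Analysis of the Vector Mechanism}

\subsection{Proof of Theorem~\ref{thm:vec}}\label{app:vec}

If $d=1$, then $\rho>0$ forces neighbouring query values to coincide, and there
is nothing to prove. Let $d\ge2$ and put $m=d-r+1\ge0$. We show that
$Mv\preceq_{\eps_\rho,3\delta'}Mv'$ for all unit vectors with
$\ip v{v'}\ge\rho$. Until Step~4, assume $\ip v{v'}=\rho$.

\paragraph{Step 1: reduce to rank one.} Put $h=Z^\top v\sim\cN(0,I_r)$ and
$W=Zh/\norm h$. Then $\ip Wv=\norm h\sim\chi_r$, and so
\[
rMv=Zh=\ip Wv\,W.
\]
Complete $v$ to an orthonormal basis $v,u_2,\dots,u_d$. The vectors $Z^\top u_i$
are standard Gaussian, independent of each other and of $h$. Hence, given $h$,
the coordinates $\ip W{u_i}=\ip{Z^\top u_i}{h}/\norm h$ are independent
$\cN(0,1)$. Therefore $W$ has density
\[
p_v(w)=C\,\ip wv^{r-1}e^{-\norm w^2/2}\qquad\text{on }\{\ip wv>0\},
\]
where $C$ depends only on $d$ and $r$. The same statements hold for $v'$.

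\paragraph{Step 2: discard three tails.} With $A(w)=\ip w{v'}/\ip wv$, let
\[
\cG=\bigl\{w:\ \ip wv>0,\ \ |A(w)-\rho|\le K,\ \ \norm w^2\le\kappa\bigr\}.
\]
Choose the basis so that $v'=\rho v+\sqrt{1-\rho^2}\,u_2$. Then
\[
A(W)=\rho+\sqrt{\frac{1-\rho^2}{r}}\;T,\qquad
T=\frac{\ip W{u_2}}{\ip Wv/\sqrt r}.
\]
By Step~1, $T$ is Student with $r$ degrees of freedom and
$\norm W^2\sim\chi^2_{r+d-1}$. So $\Pr(W\notin\cG)\le2\delta'+\delta'$.

\paragraph{Step 3: rescale.} Since $\rho>K$, the set $\cG$ lies in the cone
$\Omega=\{w:\ip wv>0,\ \ip w{v'}>0\}$. On $\Omega$, write $A=A(w)$ and
$w'=w/\sqrt A$. Then $\ip{w'}{v'}=\sqrt A\,\ip wv$, so the output is preserved:
\[
\ip{w'}{v'}\,w'=\ip wv\,w.
\]
The function $A$ is constant on each ray from the origin. Thus $w\mapsto w'$ is
a bijection of $\Omega$ that dilates each ray by a constant, and polar
coordinates give $dw'=A^{-d/2}\,dw$. Consequently
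\[
p_v(w)\,dw
=A^{m/2}\exp\Bigl(\frac{\norm w^2}{2}\Bigl(\frac1A-1\Bigr)\Bigr)\,p_{v'}(w')\,dw'.
\]
Because $m\ge0$ and $0<\rho-K\le1$, on $\cG$ the factor in front is at most
\[
(\rho+K)^{m/2}\exp\Bigl(\frac\kappa2\Bigl(\frac1{\rho-K}-1\Bigr)\Bigr)
=e^{\eps_\rho}.
\]
Hence, for every measurable $E$,
\begin{align*}
\Pr(rMv\in E)-3\delta'
&\le\int_{\cG}\mathbf 1_E\bigl(\ip wv w\bigr)\,p_v(w)\,dw\\
&\le e^{\eps_\rho}\int_\Omega\mathbf 1_E\bigl(\ip{w'}{v'}w'\bigr)\,p_{v'}(w')\,dw'
\;\le\; e^{\eps_\rho}\Pr(rMv'\in E).
\end{align*}

\paragraph{Step 4: better aligned pairs.} If $\ip v{v'}=c>\rho$, Steps 1--3
apply with $c$ and $K_c=t\sqrt{(1-c^2)/r}$ in place of $\rho$ and $K$. It remains
to see that $\eps_c\le\eps_\rho$. Write
\[
2\eps_c=m\ln\frac{c+K_c}{c-K_c}+\psi(c-K_c),\qquad
\psi(x)=m\ln x+\kappa\Bigl(\frac1x-1\Bigr).
\]
As $c$ increases, $K_c/c$ decreases and $c-K_c$ increases within $(0,1]$. Since
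$\psi'(x)=(mx-\kappa)/x^2$, both terms are nonincreasing in $c$ provided that
$\kappa\ge m$. A real random variable with a log-concave density is at least its
mean with probability at least $1/e$~\cite[Lemma~5.4]{LV}. The
$\chi^2_{d+r-1}$ density is log-concave and $\delta'<1/e$, so
$\kappa\ge d+r-1\ge m$. \qed

\subsection{The range $r>d+1$}\label{app:range}

Here $m<0$, so on $\cG$ we have $A^{m/2}\le(\rho-K)^{m/2}$. The same proof gives
Theorem~\ref{thm:vec} with $\ln(\rho-K)$ in place of $\ln(\rho+K)$; in Step~4
only the term $\psi(c-K_c)$ remains.

Some change is necessary. Take $d=2$, $\delta'=0.01$, $v=e_1$ and
$v'=(\sqrt{1-1/r},1/\sqrt r)$, and let $r\to\infty$. Then $K=t/r$ with $t$
bounded, $r(1-\rho)\to1/2$ and $\kappa/r\to1$. So the unmodified $\eps_\rho$
tends to $1/2$, and~\eqref{eq:old-delta} tends to $0.03$. The second coordinates
of $\sqrt r\,Mv$ and $\sqrt r\,Mv'$ converge in law to $\cN(0,1)$ and
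$\cN(1,1)$. In the limit, the event that this coordinate is negative requires
$\delta\ge\frac12-e^{1/2}\Phi(-1)>0.23$.

\section{Privacy Analysis of the Noisy Mechanisms}\label{app:mat}

\subsection{Proof for the large $r$ regime}

We use three standard facts.
\begin{enumerate}[label=(\alph*)]
\item For $\eps,\delta\in(0,1)$, Gaussian noise of standard deviation
$\Lambda\sqrt{2\ln(1.25/\delta)}/\eps$ gives $(\eps,\delta)$-DP for inputs at
Euclidean distance at most $\Lambda$~\cite[Theorem~A.1]{DR}.
\item The parameters of independent releases add~\cite[Theorem~3.16]{DR}.
\item For $\gamma\ge0$, each of the events
$\norm Z_{\mathrm{op}}>\sqrt d+\sqrt r+\gamma$ and
$\chi_\ell>\sqrt\ell+\gamma$ has probability at most $e^{-\gamma^2/2}$, by
Gaussian concentration~\cite{DS}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Rotate so that $U$ is spanned by the first $p$ coordinate vectors. Let $G$
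consist of the first $p$ rows of $Z$ and $H$ of the others. Let $\Pi$ project
$\R^r$ orthogonally onto the row space of $G$, which has dimension $p$ almost
surely. Following~\cite{HDSS}, split $M$ into
\[
M_\parallel=\tfrac1rZ\Pi Z^\top,\qquad M_\perp=\tfrac1rZ(I-\Pi)Z^\top .
\]
As $G(I-\Pi)=0$, the matrix $rM_\perp$ is $H(I-\Pi)H^\top$ padded with zeros.
Given $G$, this block is independent of $H\Pi$. It is a standard Wishart matrix
of dimension $d-p$ with $r-p$ degrees of freedom, whatever $G$ is. So $M_\perp$
is independent of $(G,H\Pi)$, and hence of $M_\parallel$. Thus $\cA_1(V)$ is the
sum of the independent releases $M_\perp V$ and $M_\parallel V+\Xi$.

All columns of $M_\perp V$ vanish except the $j$th, which is $M_\perp b$. If
$b=0$, it does not change. Otherwise Appendix~\ref{app:vec}, applied to
$b/\norm b$ and $b'/\norm b$, gives this release the parameters
$(\eps_\perp,\delta_\perp)$. For the other release,
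\[
r\norm{M_\parallel(V-V')}_F\le
\norm Z_{\mathrm{op}}\bigl(\norm{Z^\top(a-a')}+\norm{\Pi Z^\top(b-b')}\bigr).
\]
The two norms in parentheses have the laws of $\norm{a-a'}\chi_r$ and
$\norm{b-b'}\chi_p$, the latter because $Z^\top(b-b')$ depends only on $H$.
By~(c), $\norm{M_\parallel(V-V')}_F\le\Lambda$ except with probability
$\delta_s$. By~(a) and averaging, this release has parameters
$(\eps_\parallel,\delta_\parallel+\delta_s)$. Now~(b) and post-processing
give~\eqref{eq:large}.

Iterating the defining inequality along a chain gives the factor $e^{k\eps}$ and
the additive term $\delta\sum_{i=0}^{k-1}e^{i\eps}\le ke^{(k-1)\eps}\delta$.
\end{proof}

\subsection{Proof for the small $r$ regime}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\mu=\alpha\norm\Delta_F^2/\sigma^2$, and fix $M$ such that
$\nu:=\norm{P\Delta}_F^2/\sigma^2\le\mu$. The log-ratio of the densities of
$\Xi+P\Delta$ and $\Xi$, evaluated at $\Xi+P\Delta$, is
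\[
\frac\nu2+\frac{\ip{\Xi}{P\Delta}_F}{\sigma^2}\sim\cN\Bigl(\frac\nu2,\nu\Bigr).
\]
It exceeds $\eps$ with probability $\tau(\eps;\nu)\le\tau(\eps;\mu)$, or with
probability $0$ if $\nu=0$. Hence
$\Xi+P\Delta\preceq_{\eps,\tau(\eps;\mu)}\Xi$. By~\eqref{eq:shift} and
post-processing, $\cA_2(V)\preceq_{\eps,\tau(\eps;\mu)}\cA_2(V')$ conditionally
on this $M$.

By averaging, it remains to bound $\Pr(\nu>\mu)$. Let $u_1,\dots,u_s$ be left
singular vectors of $\Delta$ for its nonzero singular values $\lambda_i$. Then
$\norm{P\Delta}_F^2=\sum_i\lambda_i^2\norm{Pu_i}^2$, so $\nu>\mu$ forces
$\norm{Pu_i}^2>\alpha$ for some $i$. By the rotation invariance of $Z$, the law
of $\norm{Pu}^2$ is the same for every unit vector $u$. It is therefore the law
of $\norm{Pg}^2/\norm g^2$ for an independent $g\sim\cN(0,I_d)$. Given $P$, this
ratio is $X/(X+Y)$ with independent $X\sim\chi_r^2$ and $Y\sim\chi^2_{d-r}$, so
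it is $\mathrm{Beta}(\frac r2,\frac{d-r}2)$. A union bound over $i$ gives
$\Pr(\nu>\mu)\le s\,[1-I_\alpha(\frac r2,\frac{d-r}2)]$.
\end{proof}

\end{document}
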